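# The price of ill-conditioning for benign overfitting in ridge regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tsigler and Bartlett bounded the bias and variance of overparameterized ridge regression for sub-Gaussian data, assuming that the regularized Gram matrix of the tails of the data has bounded condition number $L$. We determine what happens without that assumption. For non-negative regularization we bound both terms by explicit functions of the spectrum, the signal and the smallest eigenvalue of the full regularized Gram matrix. We need only a small-ball condition on the leading coordinates and second moments for the rest. We then show that these bounds are the exact worst case. For every covariance whose effective rank becomes large after removing a small fraction of $n$ directions, every signal and every level of ill-conditioning, each bound is attained up to an absolute constant by a mixture of two Gaussians. In particular, the known factors $L^2$ on the tail signal and on the rate $k/n$ improve to $L$, the leading part of the signal pays no factor, and these exponents are optimal. For negative regularization, we remove the assumption that the penalty stays away from its critical value.

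## 1 Introduction

### 1.1 Motivation and our contribution

A linear model with many more parameters than observations can fit noisy data exactly and still predict well. The standard explanation splits the coordinates into a *head* of $k\ll n$ leading eigendirections and a *tail*. The head is estimated as in classical regression. The tail absorbs the noise, because its Gram matrix resembles a multiple of the identity and acts as an extra ridge penalty.

Theorem 1 of Tsigler and Bartlett (2023), henceforth TB, makes this precise. In the notation of Section 2, it states that for a suitable $k$, with high probability,

$$
B\lesssim \|\theta^*_{k:\infty}\|_\Sigma^2+\Big(\frac{T_k}{n}\Big)^2\|\theta^*_{0:k}\|^2_{\Sigma^{-1}},\qquad
V\lesssim \frac kn+\frac{n\sum_{i>k}\lambda_i^2}{T_k^2},\qquad T_k=\lambda+\sum_{i>k}\lambda_i. \tag{1}
$$

It has three assumptions. The data is sub-Gaussian, the penalty $\lambda$ is not close to $-\sum_{i>k}\lambda_i$, and the regularized Gram matrix of the tails has condition number at most $L$. The hidden constants depend on $L$.

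The last assumption fails as soon as some observations have much shorter tails than others. Theorem 5 of TB allows large $L$, but its authors do not expect it to be tight in that case. We give a tight replacement.

1. For $\lambda\ge0$, Theorem 1 bounds $B$ and $V$ in terms of the smallest eigenvalue of $XX^\top+\lambda I_n$. It needs no bound on a largest eigenvalue and no moments beyond the second. For $\lambda>0$ it gives a bound with no assumption on any Gram matrix.
2. Theorem 2 shows that these bounds are attained by sub-Gaussian data, separately for each covariance with a high-rank tail, each signal, each penalty and each eigenvalue level.
3. Theorem 7 extends (1) to the critical range of negative $\lambda$.

Section 2 fixes notation and Section 3 gives the intuition. The main results are in Section 4, and Section 5 outlines their proofs. Section 6 treats negative regularization, Section 7 compares bounds, and Section 8 concludes. Complete proofs are in the appendices.

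### 1.2 Related work

The split of the spectrum is due to Bartlett et al. (2020). The later non-asymptotic results closest to ours fall into three groups.

The first group weakens the moment assumptions behind (1). Lecué and Shang (2022) and Gavrilopoulos et al. (2024) do this with heavy-tailed versions of the Dvoretzky–Milman theorem, which show that the tail Gram matrix is well conditioned.

The second group computes the risk up to a factor $1+o(1)$ (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). These results are more precise than ours where they apply. They rely on concentration of quadratic forms or of the tail Gram matrix, which we do not assume.

The third group allows ill-conditioning and pays polynomial factors for it (Mourtada and Rosasco, 2022; Barzilai and Shamir, 2024; Cheng et al., 2024). This paper belongs to that group, and Section 7 gives the details. We know of no earlier matching lower bounds for these factors at a given covariance and signal.

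## 2 Ridge regression setup

### 2.1 Data and learning procedure

Let $p>n\ge2$. The rows $x^1,\dots,x^n$ of $X\in\mathbb R^{n\times p}$ are independent copies of a vector $x$ with

$$
\mathbb E xx^\top=\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad \lambda_1\ge\dots\ge\lambda_p>0.
$$

No constant below depends on $p$. Write $\|v\|_M^2=v^\top Mv$. We call the data *sub-Gaussian* with constant $\sigma_x$ if $\mathbb E\exp(\langle x,v\rangle^2/\sigma_x^2)\le2$ whenever $\|v\|_\Sigma=1$. This is assumed only where stated.

The responses are $y=X\theta^*+\varepsilon$. The noise is independent of $X$ and has i.i.d. centered entries of variance $v_\varepsilon^2$. The ridge estimator is $\hat\theta=X^\top A^{-1}y$, where $A=XX^\top+\lambda I_n$.

### 2.2 Excess risk and notation

Put $R=I_p-X^\top A^{-1}X$ and $H=\Sigma^{1/2}X^\top A^{-1}$. Then $\mathbb E_\varepsilon\|\hat\theta-\theta^*\|_\Sigma^2=B+v_\varepsilon^2V$, where

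$$
B=\|R\theta^*\|_\Sigma^2,\qquad V=\|H\|_F^2 .
$$

The subscripts $0{:}k$ and $k{:}\infty$ select the first $k$ coordinates and the remaining ones. Sub-vectors are padded with zeros when needed. The $i$-th column of $X$ is $f_i$, and $\mu_j(M)$ is the $j$-th largest eigenvalue of $M$. With $T_k$ as in (1), let

$$
A_k=X_{k:\infty}X_{k:\infty}^\top+\lambda I_n,\qquad \rho_k=\frac{T_k}{n\lambda_{k+1}},\qquad \nu_k=T_k+n\lambda_{k+1}.
$$

Besides sub-Gaussianity, TB assume the following.

- *CondNum*$(k,\delta,L)$: with probability at least $1-\delta$, $A_k\succ0$ and $\mu_1(A_k)\le L\mu_n(A_k)$.
- *NoncritReg*$(k,\gamma)$: $\lambda>-\gamma\sum_{i>k}\lambda_i$, for a constant $\gamma<1$.

## 3 The story of weak and strong observations

This section is informal and is not used in the proofs.

Take $\lambda=0$. Suppose that half of the observations are *strong*, with tails of squared norm about $T_k$. The others are *weak*, with tails of squared norm about $\mu\ll T_k$. Then $A_k$ is roughly diagonal with two levels. The head is fitted by a weighted regression that trusts the weak observations $T_k/\mu$ times more.

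The single threshold $T_k/n$ of (1) now splits in two. The weak observations start fitting a direction once its variance among them reaches $s=\mu/n$. The strong observations can correct that fit only if $\lambda_i$ exceeds $\tau\approx T_k/n$.

Direction $i$ can thus be fitted to the noise of the weak observations to a degree $\min(1,\lambda_i/s)$. A complete fit costs up to $\min(\lambda_i,\tau)/\mu$, and at most $n$ directions can be fitted in total. The signal in the tail does similar damage if, on the weak observations only, it is correlated with a leading coordinate. The next section shows that no sub-Gaussian distribution does worse than this.

## 4 Main results

Our distributional assumption concerns only the head, and is void for $k=0$.

- *SmallBall*$(k,\beta)$: $\mathbb E\min\{|\langle x_{0:k},v\rangle|,1\}\ge\beta$ for all $v\in\mathbb R^k$ with $\|v\|_\Sigma=1$.

Sub-Gaussian data satisfies it for every $k$ with $\beta=9/(64\sigma_x^4)$; see Appendix A.

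Fix $\lambda\ge0$, $k<n$ and a level $\mu\in(0,\nu_k]$. Define

$$
\tau=\min\Big\{\lambda_1,\frac{\nu_k}{n}\Big\},\quad s=\frac\mu n,\quad \pi_i=\min\Big\{1,\frac{\lambda_i}{s}\Big\},\quad m=\max\Big\{j\le p:\sum_{i\le j}\pi_i\le n\Big\},
$$

and

$$
\overline B=\sum_{i=1}^p(\theta_i^*)^2\min\Big\{\Big(1+\frac\tau s\Big)\lambda_i,\ \tau,\ \frac{\tau^2}{\lambda_i}\Big\},\qquad
\overline V=\frac1\mu\sum_{i\le m}\pi_i\min\{\lambda_i,\tau\}. \tag{2}
$$

**Theorem 1 (Upper bound).** *For every $\beta>0$ there is a constant $c$, depending only on $\beta$, with the following property. Let $\lambda\ge0$, $k\le n/c$ and $\mu\in(0,\nu_k]$, and assume SmallBall$(k,\beta)$. For any $\delta\in(0,1)$ and $t>0$, outside an event of probability at most $e^{-n/c}+\delta+e^{-t}$,*

$$
\mu_n(A)\ge\mu\quad\Longrightarrow\quad B\le \frac c\delta\,\overline B\quad\text{and}\quad V\le c\Big(\overline V+\frac tn\Big).
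$$

*If the data is sub-Gaussian, then for a constant $c$ depending only on $\sigma_x$, outside an event of probability at most $ce^{-n/c}$,*

$$
\mu_n(A)\ge\mu\quad\Longrightarrow\quad B\le c\overline B\quad\text{and}\quad V\le c\overline V .
$$

The hypothesis involves $A$ rather than $A_k$. It is weaker, because $A\succeq A_k$, and it can be checked from the data. For $\lambda>0$ it always holds with $\mu=\lambda$.

**Theorem 2 (Matching lower bound).** *Let $b=10^4$. There is an absolute constant $c$ with the following property. Take any $\Sigma$ and $\lambda\ge0$ for which $k=\min\{j\ge1:\rho_j\ge b\}$ is at most $n/c$. Take any $\theta^*$, and any $\mu>0$ with*

$$
\lambda\le\mu\le\max\{\lambda,T_k/2\}.
$$

*For each of the two inequalities*

$$
B\ge\overline B/c,\qquad V\ge\overline V/c,
$$

*there is a mixture of two centered Gaussians, with covariance $\Sigma$ and $\sigma_x=3$, under which with probability at least $1-ce^{-n/c}$ that inequality holds and*

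$$
\mu\le\mu_n(A_k)\le\mu_1(A_k)\le3T_k. \tag{3}
$$

Up to constants, this range contains every relevant $\mu$. Indeed, $\lambda\le\mu_n(A)\le\operatorname{tr}(A_k)/(n-k)$ by interlacing, and $\mathbb E\operatorname{tr}A_k=nT_k$.

In the setting of Theorem 2, consider all distributions with covariance $\Sigma$ and $\sigma_x=3$ for which $\mu_n(A)\ge\mu$ with high probability. The two theorems say that their worst excess risk is $\overline B+v_\varepsilon^2\overline V$, up to absolute constants. As $n\to\infty$, the risk vanishes for all of them if and only if this quantity does. For $\mu=\lambda>0$ the eigenvalue restriction is void.

To compare with (1), put $\ell=\nu_k/\mu\ge1$. Then $\tau/s\le\ell$. Using either $\pi_i\le\lambda_i/s$ or $\sum_{i\le m}\pi_i\le n$ in the tail, we get

$$
\overline B\le2\ell\|\theta^*_{k:\infty}\|_\Sigma^2+\Big(\frac{\nu_k}n\Big)^2\|\theta^*_{0:k}\|_{\Sigma^{-1}}^2,\qquad
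\overline V\le\frac{\ell k}n+\min\Big\{\frac{\ell^2n\sum_{i>k}\lambda_i^2}{\nu_k^2},\frac\ell{\rho_k}\Big\}. \tag{4}
$$

**Corollary 3.** *Assume sub-Gaussianity, $\lambda\ge0$, $k\le n/c$ and CondNum$(k,\delta,L)$, where $c$ depends only on $\sigma_x$. With probability at least $1-\delta-ce^{-n/c}$,*

$$
\frac Bc\le L\|\theta^*_{k:\infty}\|_\Sigma^2+\Big(\frac{\nu_k}n\Big)^2\|\theta^*_{0:k}\|_{\Sigma^{-1}}^2,\qquad
\frac Vc\le \frac{Lk}n+\min\Big\{\frac{L^2n\sum_{i>k}\lambda_i^2}{\nu_k^2},\frac L{\rho_k}\Big\}.
$$

*Proof.* By (F1) in Appendix A, with probability at least $1-ce^{-n/c}$,

$$
\mu_1(A_k)\ge\max\{\operatorname{tr}(A_k)/n,\ \|f_{k+1}\|^2\}\ge\tfrac12\max\{T_k,n\lambda_{k+1}\}\ge\nu_k/4.
$$

Apply Theorem 1 and (4) with $\mu=\nu_k/(4L)$. ∎

For constant $L$ this recovers (1). In that case TB show that $\rho_k$ is bounded below, so $\nu_k\asymp T_k$, and that *CondNum* transfers to their choice of $k$ (their Corollary 6 and Lemma 11).

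Two examples show that no exponent of $L$ in Corollary 3 can be lowered. In both, let $\lambda=0$, $1\le k\le n/c$, $\lambda_k\ge T_k/n$ and $\mu=T_k/L$ with $L\ge2$. The distributions of Theorem 2 then satisfy *CondNum*$(k,ce^{-n/c},3L)$.

**A flat tail.** If the tail consists of $N\ge bn$ equal eigenvalues, then (2) gives

$$
\overline B\asymp\min\Big\{L,\frac Nn\Big\}\|\theta^*_{k:\infty}\|_\Sigma^2+\Big(\frac{T_k}n\Big)^2\|\theta^*_{0:k}\|^2_{\Sigma^{-1}},\qquad \overline V\asymp L\Big(\frac kn+\frac nN\Big).
$$

The worst-case variance vanishes exactly when $L(k/n+n/N)\to0$. The bound of TB needs $L^2(k/n+n/N)\to0$.

**A tail with two levels.** Give total mass $T_k/(2L)$ to $N\ge bn$ equal eigenvalues. Spread the remaining mass so thinly that it contributes negligibly to $\sum_{i>k}\lambda_i^2$. Then

$$
\overline V\ge \frac n{4N}\asymp \frac{L^2n\sum_{i>k}\lambda_i^2}{T_k^2}.
$$

The last term of (1) is therefore multiplied by $L$ for some spectra and by $L^2$ for others. Formula (2) gives the correct factor for each spectrum.

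## 5 Structure of the proof and role of sub-Gaussianity

### 5.1 Upper bound

The proof separates into a probabilistic and an algebraic step. The first uses the small-ball method of Mendelson (2015) and Koltchinskii and Mendelson (2015). For Gaussian data, related inequalities were applied to interpolation by Chinot and Lerasle (2020) and Koehler et al. (2021).

**Lemma 4 (Lower isometry).** *Assume SmallBall$(k,\beta)$ with $k\le\beta^2n/256$, and let $\kappa=145/\beta^2$. With probability at least $1-e^{-\beta^2n/32}$, we have $X_{0:k}^\top X_{0:k}\succeq(\beta^2n/4)\Sigma_{0:k}$ and*

$$
\Sigma\preceq\frac\kappa n\big(X^\top X+(\nu_k-\lambda)I_p\big). \tag{5}
$$

**Lemma 5 (Algebraic step).** *If (5) holds with $\kappa\ge1$, $\lambda\ge0$ and $\mu_n(A)\ge\mu\in(0,\nu_k]$, then*

$$
\|\Sigma^{1/2}R^{1/2}\|^2\le\kappa\tau,\qquad \|H\|^2\le2\kappa\tau/\mu .
$$

Neither lemma inverts $A_k$, which is why no ratio of its eigenvalues appears. Theorem 1 follows by grouping coordinates according to (2); see Appendix B.

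### 5.2 Lower bounds

We draw $x$ from

$$
\tfrac12\mathcal N(0,\Gamma)+\tfrac12\mathcal N(0,2\Sigma-\Gamma),\qquad 0\preceq\Gamma\preceq\Sigma. \tag{6}
$$

Let $S$ be the set of rows drawn from the first component; these are the weak observations. The case $\Gamma=0$ is an instance of the degenerate example in Section 5.3 of TB. Heterogeneous Gaussian mixtures are also known to break Gaussian universality (Pesce et al., 2023) and to cause multiple descent (Moisescu-Pareja and Dohmatob, 2026). Our task is to choose $\Gamma$ so that (2) is attained.

In the setting of Theorem 2, let $a=\min\{1,2\mu/T_k\}$. Call $\Gamma$ *admissible* if $0\preceq\Gamma\preceq\Sigma$ and its tail block satisfies

$$
\Gamma_{k:\infty}\succeq a\Sigma_{k:\infty},\qquad \operatorname{tr}\Gamma_{k:\infty}\le3\mu,\qquad \|\Gamma_{k:\infty}\|\le3s/b .
$$

**Lemma 6 (Two-level Gram matrix).** *Let $\Gamma$ be admissible and condition on $S$. The matrix $W=\mathbb E[A_k\mid S]$ is diagonal. Its entries lie in $[aT_k,\min\{4\mu,T_k\}]$ on $S$ and in $[T_k,2T_k]$ off $S$. Each of the matrices $G=A_k$ and $G=A_k-f_if_i^\top$, $i>k$, satisfies $W/2\preceq G\preceq3W/2$ with probability at least $1-2e^{-n}$.*

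For the variance we use a diagonal $\Gamma$ that follows the weights $\pi_i$. For the bias we use a rank-one term that couples the tail signal to the first coordinate. The details are in Appendix C.

### 5.3 The role of sub-Gaussianity

Given *SmallBall*, sub-Gaussianity is used only to concentrate two scalar sums, one for the bias and one for the variance. Without it, the first is handled by Markov's inequality. For the second we discard $O(t)$ large rows. This is a perturbation of rank $O(t)$ and costs $O(t/n)$, so the variance has exponential deviations under second moments alone.

## 6 Negative regularization

When $\lambda$ is close to $-\sum_{i>k}\lambda_i$, the matrix $A_k$ is much smaller than the tail Gram matrix, and (5) is too crude. The off-diagonal entries of $A_k$ do not depend on $\lambda$, however, and they control the tail of the estimator.

**Theorem 7.** *Assume SmallBall$(p,\beta)$ and $k\le n/c$, where $c$ depends only on $\beta$. Let $\lambda\in\mathbb R$ and $\delta\in(0,1)$. Write $\underline\mu=\mu_n(A_k)$, $\bar\mu=\mu_1(A_k)$ and $L=\bar\mu/\underline\mu$. With probability at least $1-\delta-ce^{-n/c}$, if $A_k\succ0$ then*

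$$
\frac Bc\le\frac{L^2}\delta\|\theta^*_{k:\infty}\|_\Sigma^2+L\Big(\frac{\bar\mu}n\Big)^2\|\theta^*_{0:k}\|^2_{\Sigma^{-1}},\qquad
\frac Vc\le\frac{Lk}n+\frac{n\sum_{i>k}\lambda_i^2}{\delta\,\underline\mu^2}.
$$

*For sub-Gaussian data the bounds hold without the factors $1/\delta$, with probability at least $1-ce^{-n/c}$ and $c=c(\sigma_x)$.*

The proof is in Appendix D. For sub-Gaussian data, *CondNum* alone thus gives (1), with $T_k$ replaced by the common order of the eigenvalues of $A_k$. Under *NoncritReg* that order is $T_k$, as TB show in proving their Corollary 6.

In the critical range, even for constant $L$, Theorem 5 of TB has an additional factor $1+n\lambda_{k+1}|\lambda|/\underline\mu^2$ on both bias terms. Theorem 7 removes it.

## 7 Comparison to other works

The table lists the factors on the four terms of (1), for $\lambda\ge0$ and $\rho_k$ of constant order.

| | Tail signal | Head signal | $k/n$ | Tail variance |
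|---|---|---|---|---|
| TB, Theorem 5 | $L^2$ | $L$ | $L^2$ | $L^2$ |
| Barzilai and Shamir (2024), Theorem 2 | $L^3$ | $L^3$ | $L^2$ | $L^2$ |
| Cheng et al. (2024), master inequalities | $L^2$ | $L$ | $L^2$ | $L^2$ |
| This paper | $L$ | $1$ | $L$ | at most $L^2$; exact order in (2) |

The two kernel papers assume boundedness of the features, which is not comparable to *SmallBall*. Our argument covers their setting as well. Suppose that $X_{0:k}^\top X_{0:k}\succeq n\Sigma_{0:k}/2$ and $n\lambda_{k+1}+\mu_1(A_k)\le\nu$. The triangle inequality gives (5) with $\kappa=4$ and $\nu$ in place of $\nu_k$. The rest of the proof of Theorem 1 is unchanged.

Some bias bounds without conditioning were known. Bartlett et al. (2020) give one in terms of $\|\theta^*\|$, and Cheng et al. (2024) give rates for power-law spectra and smooth targets. The middle entry of the minimum in (2) is a bound of this kind.

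Mourtada and Rosasco (2022) assume $\|x\|\le r$ and bound the expected risk for every $\lambda>0$. They pay $(1+r^2/\lambda)^2$ on the bias and $1+r^2/\lambda$ on the variance. These factors involve the whole norm of $x$, and the bound is infinite at $\lambda=0$.

## 8 Conclusions

For non-negative regularization we found the worst-case bias and variance at each covariance with a high-rank tail, each signal and each level of the smallest Gram eigenvalue. Ill-conditioning replaces the single threshold of the well-conditioned theory by two, and mixtures of two Gaussians are already extremal.

Theorem 2 is a worst-case statement, and a particular ill-conditioned distribution may do better. It also requires the effective rank to become large at some $k\le n/c$. For negative $\lambda$, we do not claim that the powers of $L$ in Theorem 7 are optimal.

## Appendix A. Concentration inequalities

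Below, $\lesssim$ hides the constants allowed in the statement being proved, and "w.h.p." means with probability at least $1-ce^{-n/c}$. For symmetrization, contraction, bounded differences, and the Hoeffding and Bernstein inequalities, see Boucheron et al. (2013).

**(F1)** Let the data be sub-Gaussian and let $M\succeq0$ be fixed and nonzero. Then $\|x\|_M^2/\operatorname{tr}(M\Sigma)$ is a convex combination of squares $\langle x,v\rangle^2$ with $\|v\|_\Sigma=1$, so its sub-exponential norm is at most $\sigma_x^2$. By Bernstein's inequality, w.h.p.

$$
\tfrac12\operatorname{tr}(M\Sigma)\le\frac1n\sum_r\|x^r\|_M^2\le2\operatorname{tr}(M\Sigma).
$$

Also $\mathbb E\langle x,v\rangle^4\le2\sigma_x^4$ for $\|v\|_\Sigma=1$. The Paley–Zygmund inequality gives $\mathbb P(|\langle x,v\rangle|\ge1/2)\ge9/(32\sigma_x^4)$, and hence *SmallBall*$(p,9/(64\sigma_x^4))$.

**(F2)** (Laurent and Massart, 2000, Lemma 1.) If $g\sim\mathcal N(0,C)$, then with probability at least $1-2e^{-t}$,

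$$
\big|\|g\|^2-\operatorname{tr}C\big|\le2\|C\|_F\sqrt t+2\|C\|t.
$$

In particular, w.h.p., a vector of at most $n$ independent centered normals with variances at most $v$ has squared norm at most $2nv$. A $\chi^2$ variable with $d\ge n/8$ degrees of freedom is at least $d/2$ w.h.p. So is a noncentral one, since it is stochastically larger.

**(F3)** (Bartlett et al., 2020, Lemma 9.) Let $\eta_i\ge0$ be random variables and $t_i\ge0$ numbers with $\mathbb P(\eta_i\ge t_i)\ge1-\delta$ for each $i$. Then $\sum_i\eta_i\ge\frac12\sum_it_i$ with probability at least $1-2\delta$.

## Appendix B. Upper bound

### B.1 Proof of Lemma 4

Put $\tau_0=(\nu_k-\lambda)/n=\lambda_{k+1}+\frac1n\sum_{i>k}\lambda_i$. The case $k=0$ is trivial. Otherwise let $\varphi(u)=\min\{|u|,1\}$ and

$$
U=\{v:\ \|v_{0:k}\|_\Sigma=1,\ \sqrt{\tau_0}\,\|v_{k:\infty}\|\le\beta/12\}.
$$

The function $\varphi$ is 1-Lipschitz, so for $v\in U$,

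$$
\mathbb E\varphi(\langle x,v\rangle)\ge\beta-\|v_{k:\infty}\|_\Sigma\ge\beta-\beta/12.
$$

Let $D=\sup_{v\in U}\big(\mathbb E\varphi(\langle x,v\rangle)-\frac1n\sum_r\varphi(\langle x^r,v\rangle)\big)$. With independent signs $\epsilon_r$, symmetrization and contraction give

$$
\mathbb ED\le\frac2n\mathbb E\sup_{v\in U}\sum_r\epsilon_r\langle x^r,v\rangle
\le\frac2n\Big(\sqrt{nk}+\frac\beta{12\sqrt{\tau_0}}\Big(n\sum_{i>k}\lambda_i\Big)^{1/2}\Big)\le\frac\beta8+\frac\beta6 .
$$

By bounded differences, $D\le\mathbb ED+\beta/8$ with probability at least $1-e^{-\beta^2n/32}$. On this event, every $v\in U$ satisfies

$$
\frac{\|Xv\|}{\sqrt n}\ge\frac1n\sum_r\varphi(\langle x^r,v\rangle)\ge\frac\beta2 .
$$

Taking $v_{k:\infty}=0$ gives the first claim.

Now let $v_{0:k}\ne0$. If $v/\|v_{0:k}\|_\Sigma\in U$, then $\|v_{0:k}\|_\Sigma^2\le4\|Xv\|^2/(\beta^2n)$. Otherwise $\|v_{0:k}\|_\Sigma^2\le144\tau_0\|v\|^2/\beta^2$. Adding $\|v_{k:\infty}\|_\Sigma^2\le\tau_0\|v\|^2$, which holds for every $v$, proves (5). ∎

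### B.2 Proof of Lemma 5

For $\lambda\ge0$, the singular value decomposition of $X$ gives

$$
0\preceq R\preceq I,\qquad R^{1/2}X^\top XR^{1/2}\preceq\lambda I,\qquad \|XX^\top A^{-1}\|\le1,\qquad \|X^\top A^{-1}\|^2\le1/\mu . \tag{7}
$$

If $\tau=\lambda_1$, both claims follow from $\Sigma\preceq\tau I$. Otherwise $\tau=\nu_k/n\ge\mu/n$, and (5) and (7) give

$$
R^{1/2}\Sigma R^{1/2}\preceq\frac\kappa n(\lambda+\nu_k-\lambda)I=\kappa\tau I,\qquad
\|H\|^2\le\frac\kappa n\Big(1+\frac{\nu_k}\mu\Big)\le\frac{2\kappa\tau}\mu. \qquad∎
$$

### B.3 Proof of Theorem 1

Work on the event of Lemma 4, and suppose that $\mu_n(A)\ge\mu$.

**Bias.** Write $\theta^*=\theta^{(1)}+\theta^{(2)}+\theta^{(3)}$. Here $\theta^{(j)}$ keeps the coordinates at which the $j$-th entry of the minimum in (2) is smallest, with ties broken arbitrarily. By Lemma 5,

$$
\begin{aligned}
\|R\theta^{(1)}\|_\Sigma&\le\|\theta^{(1)}\|_\Sigma+\|HX\theta^{(1)}\|\le\|\theta^{(1)}\|_\Sigma+\sqrt{2\kappa\tau/\mu}\,\|X\theta^{(1)}\|,\\
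\|R\theta^{(2)}\|_\Sigma&\le\sqrt{\kappa\tau}\,\|\theta^{(2)}\|,\\
\|R\theta^{(3)}\|_\Sigma&\le\|\Sigma^{1/2}R\Sigma^{1/2}\|\,\|\theta^{(3)}\|_{\Sigma^{-1}}\le\kappa\tau\|\theta^{(3)}\|_{\Sigma^{-1}} .
\end{aligned}
$$

By Markov's inequality, $\|X\theta^{(1)}\|^2\le n\|\theta^{(1)}\|_\Sigma^2/\delta$ with probability at least $1-\delta$. For sub-Gaussian data, (F1) replaces $1/\delta$ by $2$, w.h.p. Squaring and adding gives both bias bounds.

**Variance.** We have $V=\sum_iV_i$, where $V_i=\|H^\top e_i\|^2=\lambda_i\|A^{-1}f_i\|^2$. The matrix $P=X^\top A^{-1}X$ satisfies $0\preceq P\preceq I$ and $\operatorname{tr}P\le n$. Therefore

$$
V_i\le\lambda_iP_{ii}/\mu\le\lambda_i/\mu,\qquad V_i\le\|H\|^2\le2\kappa\tau/\mu. \tag{8}
$$

We treat three groups of coordinates.

*Coordinates $i\le m$ with $\lambda_i\ge s$.* Here $\pi_i=1$, so by (8) they contribute at most $2\kappa\overline V$.

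*Coordinates $i>m$.* If there are any, then $\sum_{i\le m}\pi_i>n-1\ge n/2$. Also $m\ge n>k$, so $\lambda_{m+1}\le\tau$. Hence $\overline V\ge n\lambda_{m+1}/(2\mu)$. By (8), these coordinates contribute at most $\lambda_{m+1}\operatorname{tr}(P)/\mu\le2\overline V$.

*The set $J=\{i\le m:\lambda_i<s\}$.* Suppose it is nonempty. For $i\in J$ we have $\lambda_i\le\tau$, because either $\tau=\lambda_1$ or $\tau\ge s$. With $q=\sum_{i\in J}\lambda_i^2$, this gives $nq/\mu^2\le\overline V$.

The contribution of $J$ is $\|M\|_F^2$, where $M=\Sigma_J^{1/2}X_J^\top A^{-1}$. Let $\xi_r=\sum_{i\in J}\lambda_i(x^r_i)^2$, so that $\mathbb E\xi_r=q$. For sub-Gaussian data, (F1) gives $\|M\|_F^2\le\sum_r\xi_r/\mu^2\le2\overline V$ w.h.p., which finishes that case.

In general, let $Y_r=\min\{1,t\xi_r/(nq)\}$. These variables are independent, lie in $[0,1]$, and have total mean at most $t$. Hence

$$
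\mathbb P\Big(\sum_rY_r\ge3t\Big)\le e^{(e-1)t-3t}\le e^{-t}.
$$

Outside this event, at most $3t$ rows have $Y_r=1$, and the values $\xi_r$ of the other rows sum to at most $3nq$.

Let $D_0$ be the diagonal projector on those other rows, and set $M_0=\Sigma_J^{1/2}X_J^\top D_0A^{-1}$. Then $\|M_0\|_F^2\le3nq/\mu^2$ and $\operatorname{rank}(M-M_0)\le3t$. By (7), $\|M\|^2\le s/\mu=1/n$. If $Q$ is the orthogonal projector on $\ker(M-M_0)$, then

$$
\|M\|_F^2=\|M_0Q\|_F^2+\|M(I-Q)\|_F^2\le3\overline V+3t/n. \qquad∎
$$

## Appendix C. Lower bounds

Write $T=T_k$. Since $T\le\nu_k\le2T$, we may redefine $\tau=\min\{\lambda_1,T/n\}$. This changes $\overline B$ and $\overline V$ by at most a factor of $4$. We have

$$
\lambda_k\ge\tau/b,\qquad \lambda_{k+1}\le T/(bn),\qquad s\le T/n,\qquad aT=\min\{T,2\mu\}\ge\mu. \tag{9}
$$

The first inequality is trivial for $k=1$, and follows from $\rho_{k-1}<b$ for $k\ge2$.

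The distribution (6) has covariance $\Sigma$. Both components have covariance at most $2\Sigma$, so it is sub-Gaussian with $\sigma_x=3$. W.h.p. $|S|\ge n/4$, and we condition on such an $S$. We take $c$ large enough that $k\le n/8$ and that Lemma 4 applies with $\sigma_x=3$.

### C.1 Proof of Lemma 6

The diagonal of $W$ equals $\lambda+\operatorname{tr}\Gamma_{k:\infty}$ on $S$ and $\lambda+\operatorname{tr}(2\Sigma-\Gamma)_{k:\infty}$ off $S$. The stated ranges follow from admissibility and $\lambda\le\mu$.

Let $\eta=3/b$. The rows of $Y=W^{-1/2}X_{k:\infty}$ are independent centered Gaussians. By (9), their covariances $C_r$ satisfy $\operatorname{tr}C_r\le1$ and $\|C_r\|\le\eta/n$. For a unit vector $u$, the covariance $\sum_ru_r^2C_r$ of $Y^\top u$ obeys the same bounds. By (F2) with $t=4n$,

$$
|u^\top(YY^\top-\mathbb EYY^\top)u|\le4\sqrt\eta+8\eta
$$

with probability at least $1-2e^{-4n}$.

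The sphere has a $1/4$-net of size at most $9^n$, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on that net (Vershynin, 2018, Section 4.4). So, with probability at least $1-2e^{-n}$,

$$
\|W^{-1/2}A_kW^{-1/2}-I\|\le8\sqrt\eta+16\eta .
$$

Deleting one column of $Y$ preserves the bounds on $C_r$ and changes $\mathbb EYY^\top$ by at most $\eta$ in norm. Since $8\sqrt\eta+17\eta<1/2$, the lemma follows. ∎

Lemma 6 gives $\mu_1(A_k)\le3T$ and $\mu_n(A_k)\ge\max\{\lambda,aT/2\}\ge\mu$, which is (3).

Let $A_{-i}=A-f_if_i^\top$. This matrix dominates $A_k$ if $i\le k$, and $A_k-f_if_i^\top$ if $i>k$. So for each fixed $i$, w.h.p.,

$$
z^\top A_{-i}^{-1}z\le\frac{2\|z_S\|^2}\mu+\frac{2\|z_{S^c}\|^2}T\qquad\text{for all }z\in\mathbb R^n. \tag{10}
$$

### C.2 Proof of Theorem 2: the variance

Take $\Gamma=\operatorname{diag}(\gamma_i)$, where

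$$
\gamma_i=\begin{cases}\lambda_i\min\{1,s/\tau\},&i\le k,\\ \max\{a\lambda_i,\min\{\lambda_i,s/b\}\},&k<i\le m,\\ a\lambda_i,&i>m.\end{cases}
$$

Then $\gamma_i\le\lambda_i$ for all $i$, and $a\lambda_i\le\gamma_i\le2s/b$ for $i>k$. Moreover $\sum_{i>k}\gamma_i\le aT+s\sum_{i\le m}\pi_i\le3\mu$. Thus $\Gamma$ is admissible.

Given $S$, the columns of $X$ are independent. As in Bartlett et al. (2020), we use the Sherman–Morrison identity

$$
V_i=\frac{\lambda_i\|A_{-i}^{-1}f_i\|^2}{(1+f_i^\top A_{-i}^{-1}f_i)^2}.
$$

Fix $i\le m$. By (10) and (F2), w.h.p.

$$
1+f_i^\top A_{-i}^{-1}f_i\le1+4\gamma_i/s+8n\lambda_i/T. \tag{11}
$$

For the numerator, Lemma 6 shows that w.h.p. the block $(A_{-i})_{SS}$ is the sum of a matrix of norm at most $6\mu$ and a matrix of rank at most $k$. Therefore

$$
F:=(A_{-i}^{-1})_{SS}\succeq\big((A_{-i})_{SS}\big)^{-1}
$$

has at least $|S|-k\ge n/8$ eigenvalues that are at least $1/(6\mu)$. Let $Q$ project on the corresponding eigenvectors.

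Write $(f_i)_S=\sqrt{\gamma_i}\,g$ with $g$ standard normal, and condition on everything except $g$. Then $(A_{-i}^{-1}f_i)_S=\sqrt{\gamma_i}\,F(g+z)$ for a fixed vector $z$. By (F2), w.h.p.

$$
\|A_{-i}^{-1}f_i\|^2\ge\frac{\gamma_i\|Q(g+z)\|^2}{36\mu^2}\gtrsim\frac{\gamma_i}{s\mu}. \tag{12}
$$

If $k<i\le m$, the right side of (11) is at most $2$, and $\gamma_i\ge s\pi_i/b$. So $V_i\gtrsim\pi_i\lambda_i/\mu$.

If $i\le k$, the right side of (11) is at most $(b+12)\lambda_i/\tau$ by (9). Together with (12), this gives

$$
V_i\gtrsim\frac\tau\mu\min\Big\{1,\frac\tau s\Big\}\ge\frac{\pi_i\min\{\lambda_i,\tau\}}\mu .
$$

The last step is clear if $\tau\ge s$. If $\tau<s$, then $\tau=\lambda_1$ by (9), so $\pi_i\le\tau/s$.

Summing over $i\le m$ with (F3) gives $V\gtrsim\overline V$ w.h.p. ∎

### C.3 Proof of Theorem 2: the bias

Let

$$
B_0=\tau^2\|\theta^*_{0:k}\|_{\Sigma^{-1}}^2+\|\theta^*_{k:\infty}\|_\Sigma^2,\qquad h^2=\sum_{i>k}\min\{\lambda_i,s\}(\theta_i^*)^2,\qquad B_1=\frac{\tau h^2}s .
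$$

A term-by-term comparison gives $\overline B\le B_0+B_1$. Let $\kappa$ be the constant of Lemma 4 for $\sigma_x=3$, and put $K=576\kappa^2b^2$.

**Case 1: $B_1\le KB_0$.** Take $\Gamma=\Sigma$, so the data is Gaussian. This choice is admissible for the level $\max\{\lambda,T/2\}\ge\mu$, and $W=TI$. So w.h.p. (3) holds and $TI/2\preceq A_k\preceq3TI/2$. The usual bound on the norm of a Gaussian matrix (Vershynin, 2018, Section 7.3) and (F2) give, w.h.p.,

$$
\|X_{0:k}\Sigma_{0:k}^{-1/2}\|\le3\sqrt n,\qquad \|X\theta^*_{k:\infty}\|\le3\sqrt n\,\|\theta^*_{k:\infty}\|_\Sigma .
$$

Let $\alpha=A^{-1}X\theta^*$ and $\zeta=R\theta^*=\theta^*-X^\top\alpha$. Rearranging $A\alpha=X\theta^*$ gives a form of the identity in Appendix F of TB:

$$
A_k\alpha=X_{0:k}\zeta_{0:k}+X_{k:\infty}\theta^*_{k:\infty}. \tag{13}
$$

With $d=\|\zeta\|_\Sigma+\|\theta^*_{k:\infty}\|_\Sigma$, we obtain $\|\alpha\|\le6\sqrt n\,d/T$. By (9),

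$$
\|X_{k:\infty}^\top\alpha\|_\Sigma^2\le\lambda_{k+1}\,\alpha^\top A_k\alpha\le54d^2/b\le d^2/4.
$$

Since $\theta^*=\zeta+X^\top\alpha$, it follows that $\|\theta^*_{k:\infty}\|_\Sigma\le\|\zeta\|_\Sigma+d/2$. Hence $\|\theta^*_{k:\infty}\|_\Sigma\le3\|\zeta\|_\Sigma$ and $d\le4\|\zeta\|_\Sigma$. In the head, (9) gives

$$
\tau\|\theta^*_{0:k}\|_{\Sigma^{-1}}\le\frac\tau{\lambda_k}\|\zeta\|_\Sigma+3\tau\sqrt n\,\|\alpha\|\le(b+72)\|\zeta\|_\Sigma .
$$

Thus $B=\|\zeta\|_\Sigma^2\gtrsim B_0\gtrsim\overline B$.

**Case 2: $B_1>KB_0$.** Here $h>0$. Since $h^2\le B_0$, we have $\tau/s>K$, and so $a\le2s/\tau<2/K$. Define a vector $u$ supported on the tail, a number $\omega>0$ and a matrix $\Gamma$ by

$$
u_i=\frac{\min\{\lambda_i,s\}\,\theta_i^*}{h\sqrt b}\quad(i>k),\qquad \omega^2=\frac{bs\lambda_1}\tau,\qquad \Gamma=a\Sigma_{k:\infty}+(u+\omega e_1)(u+\omega e_1)^\top,
$$

where $\Sigma_{k:\infty}$ is padded with zeros. Then

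$$
\|u\|^2\le s/b,\qquad \|u\|_{\Sigma^{-1}}^2\le1/b,\qquad \langle u,\theta^*\rangle=h/\sqrt b=:h_0 .
$$

We have $\|\Sigma^{-1/2}\Gamma\Sigma^{-1/2}\|\le2/K+1/b+b/K\le1$. The tail block $a\Sigma_{k:\infty}+uu^\top$ has trace at most $3\mu$ and norm at most $3s/b$. So $\Gamma$ is admissible.

Write each weak row as $\xi_r(u+\omega e_1)$ plus an independent $\mathcal N(0,a\Sigma_{k:\infty})$ vector, with $\xi_r$ standard normal. Put $\xi_r=0$ off $S$. Define $f'$ and $y'$ by

$$
f_1=\omega\xi+f',\qquad X\theta^*_{k:\infty}=h_0\xi+y'.
$$

Each of $f'$ and $y'$ has independent centered normal entries. Those of $f'$ vanish on $S$ and have variance at most $2\lambda_1$ off $S$. Those of $y'$ have variance at most $aB_0$ on $S$ and at most $2B_0$ off $S$.

Consider the inner product $\langle z,z'\rangle_*=z^\top A_{-1}^{-1}z'$. The columns $f_2,\dots,f_k$ vanish on $S$, so w.h.p. $(A_{-1})_{SS}=(A_k)_{SS}\preceq6\mu I$. By Cauchy–Schwarz and (F2), w.h.p.

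$$
\|\xi\|_*^2\ge\frac{\|\xi\|^4}{\xi^\top A_{-1}\xi}\ge\frac{n/8}{6\mu}=\frac1{48s}.
$$

By (10), (F2) and $n/T\le1/\tau$, w.h.p.

$$
\|f'\|_*^2\le\frac{8\lambda_1}\tau\le\frac{\omega^2\|\xi\|_*^2}{16},\qquad
\|y'\|_*^2\le\frac{16B_0}\tau\le\frac{16h^2}{Ks}\le\frac{h_0^2\|\xi\|_*^2}{16}.
$$

Also $\omega^2\|\xi\|_*^2\ge b/48\ge1$. The Sherman–Morrison identity now gives

$$
f_1^\top A^{-1}X\theta^*_{k:\infty}
=\frac{\langle\omega\xi+f',\,h_0\xi+y'\rangle_*}{1+\|\omega\xi+f'\|_*^2}
\ge\frac{\frac7{16}\,\omega h_0\|\xi\|_*^2}{\frac{41}{16}\,\omega^2\|\xi\|_*^2}\ge\frac{h_0}{6\omega}.
$$

Up to sign, the left side is the first coordinate of $R\theta^*_{k:\infty}$. Hence

$$
\|R\theta^*_{k:\infty}\|_\Sigma\ge\frac{\sqrt{\lambda_1}\,h_0}{6\omega}=\frac{\sqrt{B_1}}{6b}.
$$

Lemmas 4 and 5 bound the contribution of the head as in Appendix B.3. Allowing a factor $2$ for the redefinition of $\tau$, w.h.p.

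$$
\|R\theta^*_{0:k}\|_\Sigma\le2\kappa\sqrt{B_0}\le\frac{\sqrt{B_1}}{12b}.
$$

Therefore $B\ge B_1/(144b^2)\gtrsim\overline B$. ∎

## Appendix D. Negative regularization

We prove Theorem 7. By Lemma 4, w.h.p.

$$
n\|v\|_\Sigma^2\lesssim\|X_{0:k}v\|^2\qquad\text{for all }v\in\mathbb R^k. \tag{14}
$$

We first show that w.h.p., if $A_k\succ0$, then

$$
\|X_{k:\infty}\Sigma_{k:\infty}^{1/2}\|^2\lesssim\bar\mu^2/n. \tag{15}
$$

Split the rows of $X_{k:\infty}$ into two blocks $Y_1,Y_2$ with at least $n/3$ rows each. Choose a unit vector $e$ that maximizes $\|Y_1^\top e\|_\Sigma$, and put $v=Y_1^\top e$. This vector is independent of $Y_2$.

Apply Hoeffding's inequality to the variables $\min\{|\langle x^r,v\rangle|/\|v\|_\Sigma,1\}$ over the second block; the case $v=0$ is trivial. By *SmallBall*$(p,\beta)$, w.h.p. $\|Y_2v\|^2\ge\beta^2n\|v\|_\Sigma^2/12$. On the other hand, $Y_2Y_1^\top$ is an off-diagonal block of $A_k$, so $\|Y_2v\|\le\bar\mu$. Thus $\|Y_1\Sigma_{k:\infty}^{1/2}\|^2\le12\bar\mu^2/(\beta^2n)$. Exchanging the blocks and adding proves (15).

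Assume now that $A_k\succ0$. Since $A_k\preceq A$,

$$
\|A_kA^{-1}\|^2\le\bar\mu\,\|A^{-1}A_kA^{-1}\|\le\bar\mu\,\|A^{-1}\|\le L.
$$

Let $H_{0:k}$ and $H_{k:\infty}$ be the two row blocks of $H$. From (14), (15) and $X_{0:k}X_{0:k}^\top=A-A_k$, we get

$$
\|H_{0:k}\|^2\lesssim\frac{\|I-A_kA^{-1}\|^2}n\lesssim\frac Ln,\qquad \|H_{k:\infty}\|^2\lesssim\frac{L^2}n .
$$

Since $H_{0:k}$ has rank at most $k$, it follows that

$$
V\lesssim\frac{Lk}n+\frac{\sum_r\|x^r_{k:\infty}\|_\Sigma^2}{\underline\mu^2},\qquad
\|R\theta^*_{k:\infty}\|_\Sigma^2\lesssim\|\theta^*_{k:\infty}\|_\Sigma^2+\frac{L^2}n\|X\theta^*_{k:\infty}\|^2 .
$$

The two random sums have means $n\sum_{i>k}\lambda_i^2$ and $n\|\theta^*_{k:\infty}\|_\Sigma^2$. We bound them by Markov's inequality, or by (F1) for sub-Gaussian data.

It remains to bound $\zeta=R\theta^*_{0:k}$. Let $\alpha=A^{-1}X\theta^*_{0:k}$, $E=\alpha^\top A_k\alpha$ and $\vartheta=\|\theta^*_{0:k}\|_{\Sigma^{-1}}$. Identity (13) for this signal reads $A_k\alpha=X_{0:k}\zeta_{0:k}$. Together with $X_{0:k}^\top\alpha=\theta^*_{0:k}-\zeta_{0:k}$ and (14), it gives

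$$
E=\langle\zeta_{0:k},\theta^*_{0:k}-\zeta_{0:k}\rangle\le\vartheta\|\zeta_{0:k}\|_\Sigma,\qquad
n\|\zeta_{0:k}\|_\Sigma^2\lesssim\|A_k\alpha\|^2\le\bar\mu E .
$$

Hence $\|\zeta_{0:k}\|_\Sigma\lesssim\bar\mu\vartheta/n$ and $E\lesssim\bar\mu\vartheta^2/n$. Finally $\zeta_{k:\infty}=-X_{k:\infty}^\top\alpha$, so (15) yields

$$
\|\zeta_{k:\infty}\|_\Sigma^2\lesssim\frac{\bar\mu^2}n\cdot\frac E{\underline\mu}\lesssim L\Big(\frac{\bar\mu}n\Big)^2\vartheta^2 .
$$

Adding these bounds proves the theorem. ∎
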